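# Absolute range sums and quantiles over general update streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Absolute range sums and absolute quantiles of a general update stream can be found to within $\epsilon F_1$ by sampling, in $O(\epsilon^{-2}\log^2 n)$ bits. We show that sampling is not optimal. Consider polynomially bounded streams, constant success probability per query, and $\epsilon=n^{-\alpha}$ for a fixed $0<\alpha<1/2$. The one-pass space complexity of both problems is then $\epsilon^{-2}\log^{3/2}n$ bits, up to a factor $(\log\log n)^{O(1)}$. The algorithm splits each sample into secret shares and lets the shares determine where the sample is stored. The lower bound holds for arbitrary streaming algorithms.

## 1 Introduction

A monitor that compares two streams, such as the traffic of two days, often needs to know where the change lies. It may ask how much of the total change falls in a range of addresses, or which address splits the change in half. Increases and decreases should both count, so these are questions about the absolute frequencies of a signed stream.

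Ganguly, Singh and Shankar [7] adapted dyadic intervals to such streams in order to find frequent items. Their conclusion also names *absolute range sums* and *absolute quantiles*, although their paper neither defines nor treats them. We ask how much space these two problems need. There are two natural guesses: the cost of estimating $F_1$, and the cost of drawing $\epsilon^{-2}$ samples. At polynomially small error, the answer is essentially their geometric mean.

**Data streaming model.** A stream consists of updates $(i,\Delta)$ with $i\in\{0,\dots,n-1\}$ and $\Delta\in\mathbb Z$. The frequency $f_i$ is the sum of the updates to $i$, and may have either sign. Put
$$R(t)=\sum_{i<t}|f_i|,\qquad F_1=R(n).$$

**Conventions.** (a) The domain size $n$ is a large power of two, and $L=\log_2 n$. (b) Stream lengths and update magnitudes are bounded by a fixed polynomial in $n$. The bound $n^{11}$ suffices for our lower bound. (c) Random bits are not charged. Our algorithm is a linear sketch, so Newman's argument [17] reduces them, non-uniformly, to $O(\log n)$. (d) We do not optimize time.

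**Problem definitions.** A query arrives after the stream and must be answered correctly with probability $2/3$.

1. *AbsRange*$(\epsilon)$: given $t<t'$, return $R(t')-R(t)$ to within $\epsilon F_1$.
2. *AbsQuantile*$(\epsilon)$: given $\phi$, return $t$ with $R(t)\le(\phi+\epsilon)F_1$ and $R(t+1)\ge(\phi-\epsilon)F_1$.

**Contributions.** For $1/n\le\epsilon\le1/2$, Theorem 1 solves both problems in
$$O\!\left(\frac{\epsilon^{-2}\log^2 n\,(\log\log n)^9}{\sqrt{\log(1/\epsilon)}}\right)\text{ bits.}$$
For fixed $\alpha<1/2$ and $n^{-\alpha}\le\epsilon\le\epsilon_0$, where $\epsilon_0$ is a small constant, Theorem 2 shows that both require
$$\Omega\!\left(\frac{\epsilon^{-2}\log^{3/2}n}{(\log\log n)^5}\right)\text{ bits.}$$
The two bounds match, up to powers of $\log\log n$, when $\epsilon=n^{-\alpha}$.

## 2 Review

### 2.1 Review: earlier bounds

When all frequencies are nonnegative, $R(t)$ is linear in $f$ and the dyadic method [5] applies. Bulánek, Kumar, Meka, Nelson and Sarlós [3] answer such rank queries in $O(\epsilon^{-1}\log^{3/2}n)$ words. They also prove a lower bound of about $\epsilon^{-1}\log^2n$ bits.

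For general streams, Braverman, Krauthgamer and Yang [2] estimate norms of arbitrary subsets with additive error. The best upper bound we know for our problems is $O(\epsilon^{-2}\log^2n)$ bits, from $O(\epsilon^{-2})$ copies of an $L_1$ sampler [11,12]. Cheaper samples are not available, since finding $k$ items of the support takes $\Omega(k\log^2(n/k))$ bits [14].

Estimating $F_1$ to within a factor $1\pm\epsilon$ takes $O(\epsilon^{-2}\log n)$ bits, and this is tight for $\epsilon\ge n^{-\alpha}$ [13]. For $\epsilon=n^{-\alpha}$, we know of no stronger earlier lower bound on AbsRange.

### 2.2 Review: tools

*CountSketch* [4]. Let $F_2^{res}(m)$ be the sum of squares of a vector without its $m$ largest coordinates. With width $O(m)$ and $O(\log(1/\delta))$ rows, a fixed coordinate is estimated with squared error at most $F_2^{res}(m)/m$, with probability $1-\delta$.

*Poisson processes* [15]. Let $Z$ have finite intensity $\mu$, let $F$ be bounded, and let $D_aF$ be the change in $F$ when the point $a$ is added.

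- (P1) $\mathsf E\sum_{a\in Z}F(a,Z)=\int\mathsf E F(a,Z+\delta_a)\,\mu(da)$.
- (P2) $\int(\mathsf E D_aF)^2\,\mu(da)\le\mathsf{Var}\,F$.
- (P3) If $\mu$ varies linearly with derivative $\mu'$, then $\mathsf EF$ has derivative $\int\mathsf E D_aF\,\mu'(da)$.

*Contraction* [16]. For independent random signs $\xi_i$, $c_i$-Lipschitz functions $\varphi_i$, and arbitrary real functions $g_i,p$,
$$\mathsf E\sup_\Phi\Big[\sum_i\xi_i\varphi_i(g_i(\Phi))-p(\Phi)\Big]\le\mathsf E\sup_\Phi\Big[\sum_i\xi_ic_ig_i(\Phi)-p(\Phi)\Big].$$

Our algorithm also borrows from precision sampling [1], split-and-mix secure summation [10], matching vector codes [6] and multilevel Monte Carlo [8]. The lower bound borrows geometric scales from [13], independent input blocks from [9], and the dyadic shift from [18]. Haar tents and Bessel's inequality also appear in the factorization bound of [3].

## 3 Algorithm Shared Sample

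A sampler spends $L$ bits to name each sample. The *address* at which a sample is stored, however, costs nothing, provided that addresses are evenly loaded. We will secret-share each sample and use the uniformly distributed shares as addresses. This section shows how to estimate sums of functions of such shares.

A *sharing* with $T$ shares, $s$ addresses and $D$-bit tags assigns to each item a distribution on tuples
$$((a_1,\tau_1),\dots,(a_T,\tau_T))\in([s]\times\{0,1\}^D)^T$$
in which every $a_j$ is uniform. A query supplies *weights* $w_j(a,\tau)$ with $|w_j|\le L^4$. Draw $i$ with probability $|f_i|/F_1$, draw its tuple, and write $w_j=w_j(a_j,\tau_j)$. We want to estimate $F_1\,\mathsf E\sum_jw_j$. Put
$$V=\mathsf E\Big(\sum_jw_j\Big)^2,\qquad \sigma=\sum_j\big((\mathsf Ew_j^2)^{1/2}+L^{-4}\big).$$
Assume that an estimate $\hat F\in[F_1,2F_1]$ is available at query time, and let $\theta=s/\hat F$.

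**Blocks.** In a block, each item $i$ receives the points of a unit-rate Poisson process on $(0,s]$. Each point $\gamma$ has an independent random sign and an independent tuple from the distribution of $i$. Its *value* is $y=\pm\theta f_i/\gamma$, where the factor $\theta$ is applied only at query time. In table $j$, the point is filed at address $a_j$ with tag $\tau_j$.

Let $\psi(y)=\min(1,(|y|-1)_+)$ and $X=\sum_{\text{points}}\psi(y)\sum_jw_j$. Since $\theta|f_i|\le s$,
$$\mathsf EX=(\ln2)\,\theta F_1\,\mathsf E\sum_jw_j,\qquad \mathsf{Var}\,X\le sV.\tag{1}$$
Within one table, different addresses hold independent Poisson processes. At each address, the expected number of points with $|y|>u$ is at most $1/u$.

**Readers.** A *reader of precision* $A\ge1$ summarizes one address. Let $\delta=(LA)^{-40}$ and $r=\lceil\ln(1/\delta)\rceil$. Give each point one of $\lceil\delta^{-7}\rceil$ colours at random. Let $z$ be the vector of summed values, indexed by tag and colour. Keep two CountSketch structures for $z$:

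- the first has width $O(r)$ and $O(D+r)$ rows;
- the second has width $O(Ar)$ and $O(r)$ rows.

At query time, select the coordinates whose first estimate has absolute value at least $1/2$. If their number exceeds a suitable constant times $r$, return $0$. Otherwise return the sum, over the selected coordinates, of $\psi(\text{second estimate})\,w_j(a,\text{tag})$.

### 3.1 Analysis

**Lemma 1.** *Let $v_a=\mathsf E[w_j^2\mid a_j=a]$. The reader at address $a$ of table $j$ estimates the sum of $\psi(y)w_j$ over its points with mean squared error $O((v_a+L^{-8})/A^2)$.*

*Proof.* The points with $|y|\le u$ have $\mathsf E\sum y^2\le2u$. For a constant $C$, the following therefore hold with probability $1-O(\delta)$.

- For $u\in\{1,1/A\}$, at most $Cr/u$ points have $|y|>u$, and the others have $\sum y^2\le Cru$. This follows from Chernoff's bound.
- Points with $|y|>\delta^3$ have distinct colours, and the others contribute a vector of norm at most $\delta$ to $z$. This follows from Markov's inequality, using the random signs.

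Then $F_2^{res}(64Cr/u)\le4Cru$ for both values of $u$. So, with probability $1-O(\delta)$, all first estimates are within $1/4$. The selected coordinates then include those of all points with $|y|>1$, and each contains a point with $|y|\ge1/8$. There are at most $65Cr$ of them, and all their second estimates are within $1/(4A)$.

As $\psi$ is 1-Lipschitz, the error is then at most $A^{-1}\sum_{|y|\ge1/8}|w_j|$. This Poisson sum has second moment $O(v_a/A^2)$.

On the exceptional event, the error is $O(L^4(r+N))$, where $N$ is Poisson with mean at most one. By Cauchy–Schwarz, this contributes $O(L^8r^2\sqrt\delta)=O(L^{-8}/A^2)$. □

This argument tolerates a further perturbation of $z$ of norm $\delta$. For polynomially bounded parameters, we may therefore round $1/\gamma$ to a multiple of $n^{-O(1)}$. With probability $1-o(1)$, every counter then fits in $O(L)$ bits.

**Lemma 2.** *Let $k\ge s^4$ and $k,A\le n^{O(1)}$. There is a linear sketch with $O(kT(D+A)\log^2(LA))$ counters that estimates $F_1\,\mathsf E\sum_jw_j$ with*
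$$\text{variance } O\big(F_1^2(V+\sigma^2/A^2)/k\big)\quad\text{and}\quad\text{bias } O\big(F_1\sigma/(Ak^{2/3})\big).$$

*Proof.* Let $X_h$ be the sum of all readers' outputs in a block at precision $4^hA$. Apply Lemma 1, independence within each table, and the triangle inequality across tables. This gives
$$\mathsf{Var}(X_h-X)=O\big(s\sigma^2/(16^hA^2)\big),\qquad|\mathsf E(X_h-X)|=O\big(s\sigma/(4^hA)\big).$$

Let $H$ be least with $4^H\ge k^{2/3}$, and put $X_{-1}=0$. For $0\le h\le H$, average $X_h-X_{h-1}$ over $\lceil k/(8^hs)\rceil$ fresh blocks, each read at both precisions. Add these averages and multiply by $\hat F/(s\ln2)$.

The expectations telescope to $\mathsf EX_H$, which gives the bias. The variances form a geometric series, which with (1) gives the variance. The number of counters is
$$O\Big(\sum_{h\le H}(k8^{-h}+s)\,T\,(D+4^hA)\,(h+\log(LA))^2\Big).$$
This is within the stated bound because $s\le k^{1/4}$. □

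The variance $V$ benefits from cancellation between the shares. The individual weights may be large, and we pay for them only through the precision $A$.

## 4 Algorithm Shared Dyadic

We now construct a sharing for prefix queries. View items as $L$-bit strings, and write $i_{\le l}$ and $i_{<l}$ for prefixes. For $t<n$, the dyadic decomposition says
$$\mathbf 1[i<t]=\sum_{l=1}^L t_l\,\mathbf 1[i_{\le l}=t_{<l}0].$$

Let $k=\lceil C\epsilon^{-2}\rceil$ for a large constant $C$, and assume for now that $\log k\ge\log^4L$. For a small constant $c$, set
$$d=\lceil30\log L\rceil,\qquad g=\lfloor c\log k/\log^2L\rfloor.$$
Choose a prime $q\in(d,2d]$. Let $e$ be the least positive integer with $q^e\ge\sqrt g$.

Choose one random function $h$ from bit strings to $\{0,1\}^d$. Put $h_l(i)=h(i_{\le l})$ and $x_l=h(t_{<l}0)$. For $x\in\{0,1\}^d$, define $u(x)=(x,\mathbf 1-x)$ and $v(x)=(\mathbf 1-x,x)$ in $\mathbb Z_q^{2d}$. The product $\langle u(x),v(x')\rangle$ is the Hamming distance of $x$ and $x'$. It vanishes modulo $q$ exactly when $x=x'$.

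Divide the levels into $\lceil L/g\rceil$ *groups* of at most $g$ consecutive levels. Divide each group into $O(\sqrt g)$ *runs* of at most $\lceil\sqrt g\rceil$ levels. A run $(l',l'']$ is *open* for $i$ if $h_{l'}(i)=h_{l'}(t)$ and $h_{l''}(i)\ne h_{l''}(t)$. Let $\chi_l=1$ if $t_l=1$ and the run containing $l$ is open, and let $\chi_l=0$ otherwise.

**The sharing of a group $\Gamma$.** Every tag contains the hashes $h_l(i)$ at the endpoints of the runs of $\Gamma$. A tag and $t$ therefore determine all $\chi_l$ with $l\in\Gamma$. Draw independent uniform vectors $\mu_{l,j}\in\mathbb Z_q^{2d}$ for $l\in\Gamma$ and $1\le j\le e$.

- For $1\le j\le e$ and $b\in\mathbb Z_q$, share $(j,b)$ has as its address the array $\mu$, with $\mu_{l,j}$ replaced by $\mu_{l,j}+b\,v(h_l(i))$ for every $l$.
- Share $0$ has address $\mu$. Call $l$ *active* if $\langle\mu_{l,j},u(h_l(i))\rangle=0$ for all $j$. The tag of share $0$ also lists $(l,h_l(i))$ for every active $l$. If more than $6\sqrt g+20\log L$ levels are active, the list *overflows* and is left empty.

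Levels are active independently with probability $q^{-e}\le g^{-1/2}$. So overflow has probability at most $L^{-20}$. Every address is uniform, and for small $c$,
$$s\le q^{2deg}\le k^{1/4},\qquad T=eq+1=O(\log^2L),\qquad D=O((\sqrt g+\log L)\log L).$$

For an address $\nu$, put $\kappa_{l,j}=\langle\nu_{l,j},u(x_l)\rangle$. The weights are
$$w_{j,b}=\sum_{l\in\Gamma}\chi_l\,q^{j-1}\,\mathbf 1[\kappa_{l,1}=\dots=\kappa_{l,j-1}=0]\,\Big(\frac1q-\mathbf 1[\kappa_{l,j}=0]\Big),$$
$$w_0=q^e\sum_{l\in\Gamma}\chi_l\,\mathbf 1[(l,x_l)\text{ is listed}].$$
They are bounded by $L^4$.

### 4.1 Analysis

Call $i$ *clean* if, for every $l$, the hash $h_l(i)$ equals $h_l(t)$ or $x_l$ only when the underlying strings are equal. For a clean $i\ne t$, exactly one run is open, namely the one containing the first bit where $i$ and $t$ differ. For $i=t$, none is open.

**Lemma 3.** *Unless the list overflows, the weights of the shares of $i$ sum to $\sum_{l\in\Gamma}\chi_l\mathbf 1[h_l(i)=x_l]$. For a clean item, each weight has second moment at most $2qg$, and is zero unless $\Gamma$ contains the open run.*

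*Proof.* Fix $l$ with $\chi_l=1$, and let $\kappa_j=\langle\mu_{l,j},u(x_l)\rangle$.

Suppose $h_l(i)\ne x_l$. As $b$ varies, the value of $\kappa_{l,j}$ in share $(j,b)$ runs through $\mathbb Z_q$, while the earlier values stay fixed. The terms of level $l$ therefore cancel, and $w_0$ has no term at this level.

Suppose $h_l(i)=x_l$. The shifts do not change any $\kappa_{l,j}$, so the shares $(j,b)$ contribute
$$\sum_{j=1}^e q^{j-1}\mathbf 1[\kappa_1=\dots=\kappa_{j-1}=0]\,(1-q\mathbf 1[\kappa_j=0])=1-q^e\mathbf 1[l\text{ is active}].$$
Share $0$ supplies the missing term.

For a clean item, $w_{j,b}$ has at most $\lceil\sqrt g\rceil$ nonzero terms. They are independent, with mean zero and variance at most $q^e\le q\sqrt g$. The weight $w_0$ equals $q^e$ with probability at most $q^{-e}$ and is zero otherwise. □

**Theorem 1.** *For $1/n\le\epsilon\le1/2$, a linear sketch solves AbsRange$(\epsilon)$ and AbsQuantile$(\epsilon)$ in*
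$$O\big(\epsilon^{-2}\log^2n\,(\log\log n)^9/\sqrt{\log(1/\epsilon)}\big)\text{ bits.}$$

*Proof.* We estimate $F_1$ by [13], which also supplies $\hat F$. It remains to estimate $R(t)$ for $t<n$.

The *trivial sharing* has $T=s=1$ and uses the item itself as its tag. If $\log k<\log^4L$, Lemma 2 with this sharing and $A=1$ already gives the bound.

Otherwise, apply Lemma 2 independently to every group, with $A=T\sqrt{qg}$. An item is unclean with probability at most $2L^{-29}$. So, with probability $1-o(1)$, unclean items carry at most $L^{-27}F_1$ of the mass. Fix such an $h$.

Let $\pi_\Gamma$ be the fraction of the mass on clean items whose open run lies in $\Gamma$. By Lemma 3, group $\Gamma$ has
$$V\le\pi_\Gamma+O(L^{-10}),\qquad\sigma/A=O(\sqrt{\pi_\Gamma}+L^{-4}).$$
Also $\sum_\Gamma\pi_\Gamma\le1$. The sum of the group estimates thus has variance $O(F_1^2/k)$ and bias $O(F_1\sqrt L\,k^{-2/3})=O(F_1/\sqrt k)$.

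This sum estimates $\sum_i|f_i|H(i)$, where $H(i)$ is the expected total weight of $i$ over all groups. We have $H(i)=\mathbf 1[i<t]+O(L^{-14})$ for clean $i$, and $|H(i)|=O(L)$ always. To correct the difference, keep one more sketch from Lemma 2, with the trivial sharing, $A=1$, and $\lceil k/L\rceil$ in place of $k$. Query it with the weight $\mathbf 1[i<t]-H(i)$. Here $\sqrt V$ and $\sigma$ are $O(L^{-4})$, so its mean squared error is also $O(F_1^2/k)$.

For large $C$, Chebyshev's inequality gives $R(t)$ to within $\epsilon F_1/10$ with probability $0.9$. Two such queries solve AbsRange. The number of counters is
$$O\big((L/g)\,kT(D+A)\log^2L\big)=O\big(kL\log^{7.5}L/\sqrt{\log k}\big).$$

For quantiles, run a binary search on $t$, estimating $R(t)/F_1$ to within $\epsilon/2$. Stop as soon as an estimate is within $\epsilon/2$ of $\phi$. While the estimates are accurate, the search either stops at a valid answer or follows the exact binary search. So only $L$ fixed queries need to succeed, and medians of $O(\log L)$ repetitions suffice. □

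## 5 Lower bound

The algorithm balances two costs: the bits of a tag, and the precision with which values are read. We show that every algorithm must pay for one of them. Notation in this section is independent of Sections 3 and 4.

Fix an algorithm that uses $S$ bits. Let $\ell=\log\log n$, and set
$$k=\lfloor\epsilon^{-2}\rfloor,\qquad B=\Big\lfloor\sqrt{(1-2\alpha)(\log n)/4}\Big\rfloor.$$
Let $A=2^{K-1}$ be the power of two in $[B/\ell^2,2B/\ell^2)$. Then $K\le\ell$. A scale $\sigma\in[n^2,n^3]$ is chosen in Lemma 5.

### 5.1 The hard distribution

Take a 4-ary tree of intervals of depth $B^2$, with root $I_0\subseteq[1,n-2]$ and equal leaves of length at least $n^{1/2+\alpha}/2$. Choose $t$ uniformly in $I_0$, and let $I_l$ be the interval at depth $l$ that contains it.

Let $h_l$ take the values $+1,-1,-1,+1$ on the four children of $I_l$, and vanish elsewhere. Let $\varsigma_l=+1$ if $t$ lies in the left half of $I_l$, and $\varsigma_l=-1$ otherwise.

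A *step* in an interval $I$ is a vector $z=ve_b$ with $b\in I$ and $v\in(\sigma,2\sigma]$. In a *random step*, $b$ is uniform and $v$ has density $1/(v\ln2)$. We write $h_l(z)=h_l(b)$.

The *cloud* $W(I,\kappa,w)$ is the sum of $ve_b$ over a Poisson process on $I\times(0,w]$ with intensity $\kappa|I|^{-1}dv/v$. Its expected $\ell_1$ norm is $\kappa w$, and its coordinate variances sum to $\kappa w^2/2$. Since $dv/v$ is scale invariant,
$$W(I,\kappa,w')\overset d=xW(I,\kappa,w)+\text{an independent vector}\qquad(0<xw\le w').\tag{2}$$

Take $K^2+1$ independent *masks* $X_0$ and $X_{r,d}$ $(1\le r,d\le K)$ in $\mathbb R^n$, each with density proportional to $\exp(-\|x\|_1/n^{10})$. Let $\kappa_0=k/K$, and let $\kappa_\gamma=k/(KB)$ for $1\le\gamma\le B$. With all clouds independent given $t$, define
$$Y_0=X_0+W(I_0,Ak,2\sigma),$$
$$Y_r^\beta=\sum_dX_{r,d}+\sum_{\gamma=0}^\beta\big(W(I_{\gamma B},\kappa_\gamma,2A\sigma)-W'(I_{\gamma B},\kappa_\gamma,2A\sigma)\big),$$
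and $Y^\beta=Y_0+\sum_{r=1}^KY_r^\beta$.

The *signal* $Z$ depends on a parameter $|\lambda|\le1/2$. For each $l<B^2$ and each integer $0<|x|\le A$, it contains the sum of $xz$ over an independent Poisson process of steps $z$ in $I_l$. Relative to the law of a random step, the intensity of this process is
$$\frac{k}{AB^2}\quad\text{if }|x|<A,\qquad\frac k{B^2}\big(1+\lambda\varsigma_lh_l(z)\big)\quad\text{if }|x|=A.$$

Let $y=Y^B+Z$, and let $f$ be $y$ minus the sum of all masks. The stream inserts the coordinatewise floor of each mask in turn, and then inserts $-\lfloor y\rfloor$. Its frequency vector is within $K^2+1$ of $-f$ in each coordinate. All updates are at most $n^{11}$ with probability $1-o(1)$.

Let $M$ consist of the algorithm's random bits and its states after each mask. Fixing $M$ restricts each mask to a set that does not depend on the other masks. Hence *the masks are independent given $M$*.

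**Lemma 4.** *For either problem and every $\sigma\in[n^2,n^3]$, there are functions $T_t:\mathbb R^n\to\{0,1\}$, depending on $M$, such that $\Pi(\lambda)=\mathsf E\,T_t(Y^B+Z)$ satisfies $\Pi'(\lambda)=\Omega(\sqrt k)$ for some $|\lambda|\le1/2$.*

*Proof.* Given $t$, the coordinates of $f$ are independent, and
$$\mathsf E\|f\|_1=O(kA\sigma),\qquad\sum_b\mathsf{Var}|f_b|\le\sum_b\mathsf{Var}f_b=O(kA^2\sigma^2).$$
Leaves are much longer than $k$, so $\mathsf E|f_b|=o(A\sigma)$ for every $b$.

Put $m_t(b)=kB^{-2}\sum_l\varsigma_lh_l(b)/|I_l|$. This function has sum zero and $\ell_1$ norm at most $k$. Differentiating the intensities gives
$$\frac d{d\lambda}\mathsf E|f_b|=2m_t(b)\,\mathsf E(Av-|f_b|)_+=2m_t(b)\,A\sigma\Big(\frac1{\ln2}+o(1)\Big).$$

Each quantity $\varsigma_l\sum_{b<t}h_l(b)/|I_l|$ lies in $[0,1/4]$ and has mean $1/8$. So $\sum_{b<t}m_t(b)\ge k/16$ for at least a third of all $t$. For these $t$, the expected mass below $t$ increases with $\lambda$ at rate at least $kA\sigma/8$. The expected mass of the other coordinates decreases at least as fast.

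Take $\lambda_0=C/\sqrt k$ for a large constant $C$. This is at most $1/2$ if $\epsilon_0$ is small. With probability $0.99$, the random fluctuations, the rounding error and $\epsilon F_1$ are all $O(\sqrt kA\sigma)$. They are thus small compared with the shift between $\lambda=0$ and $\lambda=\pm\lambda_0$.

One prefix query therefore distinguishes $\lambda_0$ from $-\lambda_0$ with advantage $1/4$. So does a median query: first add mass at position $0$ or $n-1$ to balance the two expected masses at $\lambda=0$, and then test whether the answer is below $t$.

Let $T_t(y)$ be the outcome of this test, and let $T_t=0$ for the other $t$. Then $\Pi(\lambda_0)-\Pi(-\lambda_0)\ge1/12$, and the mean value theorem applies. □

### 5.2 Analysis

We will need to shift $Y_r^\beta$ by $xz$ for all integers $-A\le x<A$. One auxiliary experiment controls all these shifts together.

Let $(c_1,\dots,c_K)=(1,2,\dots,A/2,-A)$. The subset sums of these numbers are exactly the integers in $[-A,A)$. For $w\in\mathbb R^n$, write $\hat w=(c_1w,\dots,c_Kw)$. Define
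$$\hat Y_r^\beta=(X_{r,1},\dots,X_{r,K})+\sum_{\gamma=0}^\beta\hat W(I_{\gamma B},\kappa_\gamma,2\sigma).$$

For a step $z$, let $D_r^\beta(z)$ be the Kullback–Leibler divergence, in nats, of the law of $\hat Y_r^\beta+\hat z$ from that of $\hat Y_r^\beta$. Here the laws are conditional on $M$, and the intervals are those containing the position of $z$. By data processing, $D_r^\beta(z)$ is nonincreasing in $\beta$.

Fix a small constant $\eta\le24^{-4}$. Call $z$ *$\beta$-good* if, given $M$, the following hold:

- the laws of $Y_0+z$ and $Y_0$ are within $\eta$ in total variation;
- $D_r^{\beta-1}(z)-D_r^\beta(z)\le\eta$ for every $r$.

**Lemma 5.** *Suppose $S\le\eta^3kB(\log n)/\ell^5$. Then, for some $\sigma\in[n^2,n^3]$, a random step in $I_0$ fails to be $\beta$-good with probability $O(\eta)$, over the step, $M$ and a uniform $\beta\in[B]$.*

*Proof.* Consider any of the $K+1$ variables $Y_0,\hat Y_1^0,\dots,\hat Y_K^0$. It has the form $X+W$, where $X$ is a mask or a tuple of masks and $W$ is its cloud. Denote it by $Y^{(j)}$ when $\sigma=2^jn^2$, for $1\le j\le\log n$. Couple these variables by truncating one Poisson process. Let $\mathcal Z_j$ be the points of that process with $v\in(2^jn^2,2^{j+1}n^2]$.

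Gibbs' inequality against the density of $X$ gives
$$I(W;X+W)=h(X+W)-h(X)\le\mathsf E\|W\|_1/n^{10}\le1,$$
where $h$ denotes differential entropy. The states in $M$ occupy $(K^2+1)S$ bits. The chain rule, applied from the largest scale downwards, now gives
$$\sum_jI(\mathcal Z_j;Y^{(j)}\mid M)\le(K^2+1)S+1.$$
For some $j$, all $K+1$ variables therefore have $I(\mathcal Z_j;Y^{(j)}\mid M)=O(m)$, where $m=\eta^3kB/\ell^2$.

Next, suppose $Y$ is the sum of a Poisson process $\mathcal Z$ of finite intensity $\mu$ and an independent vector. Apply the Donsker–Varadhan inequality to $\sum_{a\in\mathcal Z}\varphi(a,Y)-\int(e^{\varphi(a,Y)}-1)\,\mu(da)$, for bounded $\varphi$. With (P1), this gives
$$I(\mathcal Z;Y)\ge\int\big[\mathsf E\varphi(a,Y+a)-\mathsf E(e^{\varphi(a,Y)}-1)\big]\,\mu(da).$$
The supremum of the right side over $\varphi$ is $\int\mathrm{KL}(Y+a\,\|\,Y)\,\mu(da)$. Consequently,
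$$\mathsf E\,\mathrm{KL}(Y_0+z\,\|\,Y_0)=O(m/(Ak)),\qquad\mathsf ED_r^0(z)=O(mK/k).$$

By Pinsker's and Markov's inequalities, the first condition of goodness fails with probability $O(m/(Ak\eta^2))$. The drops of $D_r^\beta$ telescope, so the second fails with probability $O(mK^2/(kB\eta))$. Both are $O(\eta)$. □

For the next two lemmas, fix $M$, $\beta$ and $J=I_{\beta B}$. Write $Y_r=Y_r^{\beta-1}$ and $Y=Y^{\beta-1}$. Let $z$ be an independent random step in $J$, and let "good" mean $\beta$-good. Put $\nu=k\ln2/(KB)$, the expected number of steps in $W(J,\kappa_\beta,2\sigma)$.

**Lemma 6.** *Let $u_z$ be vectors of norm at most one in a Hilbert space, and let $\Phi$ be a bounded map from $\mathbb R^n$ to that space. Let $\varphi_z$ be $c_z$-Lipschitz, bounded by $b_z$, and zero unless $z$ is good. For every $1\le r\le K$ and every integer $-A\le x<A$,*
$$\mathsf E\big[\varphi_z(\langle\Phi(Y_r+xz),u_z\rangle)-\varphi_z(\langle\Phi(Y_r),u_z\rangle)\big]\le\sqrt{2\eta}\,\mathsf Eb_z+\sqrt{2\,\mathsf Ec_z^2\;\mathsf E\|\Phi(Y_r)\|^2/\nu}.$$

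*Proof.* Choose a subset of the $c_d$ with sum $x$, and let $\pi$ add the corresponding components of a $K$-tuple. Put $\hat Y=\hat Y_r^{\beta-1}$. By (2), $Y_r$ has the law of $\pi\hat Y$ plus an independent vector. Also $\pi\hat z=xz$. After conditioning on that independent vector, it suffices to prove the inequality with $(\hat Y,\hat z)$ in place of $(Y_r,xz)$. Write $F(z,y)=\varphi_z(\langle\Phi(y),u_z\rangle)$.

Let $\hat Y^+=\hat Y_r^\beta$. Let $\rho_z$ and $\rho_z^+$ be the likelihood ratios of $\hat Y+\hat z$ to $\hat Y$ and of $\hat Y^++\hat z$ to $\hat Y^+$. For fixed $z$,
$$D_r^{\beta-1}(z)-D_r^\beta(z)=\mathsf E\Big[\rho_z(\hat Y)\ln\frac{\rho_z(\hat Y)}{\rho_z^+(\hat Y^+)}\Big].$$
For good $z$, Pinsker's inequality gives $\mathsf E|\rho_z(\hat Y)-\rho_z^+(\hat Y^+)|\le\sqrt{2\eta}$.

Let $\mathcal Z$ be the process of steps in the last cloud of $\hat Y^+$. By (P1), its conditional intensity given $\hat Y^+$ is $\nu\rho_z^+(\hat Y^+)$ times the law of $z$. Draw $\mathcal Z'$ from the conditional law of $\mathcal Z$ given $\hat Y^+$, conditionally independently of $\hat Y$. Then
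$$\mathsf EF(z,\hat Y+\hat z)=\mathsf E[\rho_z(\hat Y)F(z,\hat Y)]\le\sqrt{2\eta}\,\mathsf Eb_z+\frac1\nu\mathsf E\sum_{z\in\mathcal Z'}F(z,\hat Y).$$

Although $\mathcal Z'$ depends on $\hat Y$, its marginal law is that of $\mathcal Z$. Symmetrize it against an independent copy; the union is a Poisson process of mean $2\nu$ with independent signs. Contraction then gives, for every $s>0$,
$$\mathsf E\sup_w\Big[\sum_{z\in\mathcal Z'}\varphi_z(\langle w,u_z\rangle)-\nu\,\mathsf E_z\varphi_z(\langle w,u_z\rangle)-\frac{\|w\|^2}{4s}\Big]\le s\,\mathsf E\Big\|\sum\pm c_zu_z\Big\|^2\le2s\nu\,\mathsf Ec_z^2.$$
Substitute $w=\Phi(\hat Y)$ and optimize $s$. □

Write $\Delta_wU(y)=U(y+w)-U(y)$. The next lemma limits how strongly a function of small norm can respond to a large item of either sign.

**Lemma 7.** *Let $U$ be bounded. Suppose that $\|U(Y)\|_2\le a$, that $\|\Delta_{\pm Az}U(Y)\|_2\le b$, and that $\|\Delta_{xz}U(Y)\|_2\le\sqrt A\,b$ for integers $|x|<A$. If $z$ is not good with probability $p$, then*
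$$\big|\mathsf E(\Delta_{Az}+\Delta_{-Az})U(Y)\big|=O\big(Aa/\sqrt\nu+(\eta^{1/4}+\sqrt p)\,b\big).$$

*Proof.* Let $p_0$ be the density of $Y_0$. Put $m_z(w)=\min(p_0(w),p_0(w+z))$ and $\chi_z=m_z/p_0$. For good $z$ we have $\mathsf E\chi_z(Y_0)\ge1-\eta$. A change of variables gives
$$G(z,y):=\mathsf E_{Y_0}\big[\chi_z(Y_0)\,\Delta_zU(y+Y_0)\big]=\langle\Phi(y),u_z\rangle_{L_2(p_0)},$$
where $\Phi(y)=U(y+\cdot)$ and $u_z=(m_z(\cdot-z)-m_z)/p_0$. Note that $|u_z|\le1$.

For $-A\le x<A$ and $0\le r\le K$, define
$$G_x^r=\mathbf 1[z\text{ good}]\;\mathsf E\big[G(z,Y_1+\dots+Y_K+xz)\mid z,Y_{r+1},\dots,Y_K\big].$$
Put $N_r=\max_x\|G_x^r\|_2$ and $E_r=\max_x\|G_x^r-G_0^r\|_2$. The hypotheses give $N_0\le2\sqrt A\,b$. By telescoping, they also give $\|\sum_{x=0}^{A-1}G_x^r\|_2\le b$. Hence $\|G_0^r\|_2\le b/A+E_r$, and
$$N_r\le b/A+2E_r.\tag{3}$$

We claim that, for $r\ge1$,
$$E_r\le3\eta^{1/4}N_{r-1}+2a/\sqrt\nu.\tag{4}$$
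Fix $x$ and $Y_{r+1},\dots,Y_K$. Average $\Phi$ over $Y_1,\dots,Y_{r-1}$ to obtain a function $\tilde\Phi$ of $Y_r$. For good $z$, let
$$s_z^2=\mathsf E_{Y_r}\big[\langle\tilde\Phi(Y_r+xz),u_z\rangle^2+\langle\tilde\Phi(Y_r),u_z\rangle^2\big],$$
and let $s_z=0$ otherwise. Clip both inner products at $\pm\eta^{-1/4}s_z$. This changes the difference of their means by at most $\eta^{1/4}s_z/4$.

Apply Lemma 6 with $\varphi_z$ equal to $\omega_z$ times the clipping function, where $\omega$ is supported on good steps and $\mathsf E\omega_z^2\le1$. Taking the supremum over $\omega$ gives
$$\|G_x^r-G_0^r\|_{L_2(z)}\le(\tfrac14+\sqrt2)\,\eta^{1/4}\|s_z\|_{L_2(z)}+\sqrt{2\,\mathsf E\|\tilde\Phi(Y_r)\|^2/\nu}.$$
Now take the $L_2$ norm over the variables we fixed. We have $\mathsf Es_z^2\le2N_{r-1}^2$ and $\mathsf E\|\tilde\Phi\|^2\le a^2$, which proves (4).

Together, (3) and (4) give $N_r\le N_{r-1}/4+b/A+4a/\sqrt\nu$. Since $4^{K-1}=A^2$, it follows that $N_{K-1}=O(b/A+a/\sqrt\nu)$. One more use of (4) gives
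$$E_K=O(\eta^{1/4}b/A+a/\sqrt\nu).$$

Finally, telescoping shows that
$$\mathsf E\big[\mathbf 1[z\text{ good}]\,\chi_z(Y_0)\,(\Delta_{Az}+\Delta_{-Az})U(Y)\big]=\mathsf E\Big[\sum_{x=0}^{A-1}G_x^K-\sum_{x=-A}^{-1}G_x^K\Big].$$
The two sums have equally many terms, so this is at most $2AE_K$ in absolute value. By Cauchy–Schwarz, removing the factor $\mathbf 1[z\text{ good}]\chi_z$ costs at most $2b\sqrt{p+\eta}$. □

**Theorem 2.** *Fix $0<\alpha<1/2$. There is a constant $\epsilon_0>0$ such that, for $n^{-\alpha}\le\epsilon\le\epsilon_0$, every one-pass algorithm for AbsRange$(\epsilon)$ or AbsQuantile$(\epsilon)$ uses*
$$\Omega\big(\epsilon^{-2}\log^{3/2}n/(\log\log n)^5\big)\text{ bits.}$$
*This holds even if only prefix sums, or only the median, are queried.*

*Proof.* Suppose that $S\le\eta^3kB(\log n)/\ell^5$. Choose $\sigma$ by Lemma 5, and then $T_t$ and $\lambda$ by Lemma 4. Let $\bar T_t(y)=\mathsf E_ZT_t(y+Z)$.

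For a depth $l$, let $\beta$ be the index with $(\beta-1)B\le l<\beta B$. For an interval $I$ at that depth, define
$$T_I(y)=\mathsf E\big[\varsigma_l\,\bar T_t(y+Y^B-Y^{\beta-1})\mid M,\ I_l=I\big].$$
Below, $T_{I_l}$ and its differences are evaluated at $Y^{\beta-1}$, and $z$ is a random step in $I_l$.

The sign $\varsigma_l$ is fair given $M$, $I_l$, the masks and the clouds up to stage $\beta-1$. The variables $\varsigma_lT_{I_l}$ are therefore orthogonal. Moreover, $\mathsf E[\bar T_t(Y^B)\,\varsigma_lT_{I_l}]=\mathsf ET_{I_l}^2$. Bessel's inequality gives
$$\sum_l\mathsf ET_{I_l}^2\le1.\tag{5}$$
Applying (P2) to the signal, followed by Jensen's inequality, gives
$$\sum_l\Big[\frac12\sum_{x=\pm A}\mathsf E(\Delta_{xz}T_{I_l})^2+\frac1A\sum_{|x|<A}\mathsf E(\Delta_{xz}T_{I_l})^2\Big]\le\frac{B^2}k.\tag{6}$$
By (P3),
$$\Pi'(\lambda)=\frac k{B^2}\sum_l\mathsf E\big[h_l(z)\,(\Delta_{Az}+\Delta_{-Az})T_{I_l}\big].\tag{7}$$

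These expressions involve $t$ only through $I_l$. We may therefore draw one random step $z$ in $I_0$, and take the $I_l$ to be the intervals containing its position. Define
$$U_\beta=\sum_{(\beta-1)B\le l<\beta B}h_l(z)\,T_{I_l}.$$
This function depends on $z$ only through $I_{\beta B}$, so Lemma 7 applies to it. Let $a_\beta,b_\beta,p_\beta$ be the least admissible parameters in that lemma. They depend on $M$ and $I_{\beta B}$.

The signs $h_l(z)$ are again conditionally fair, so the terms of $U_\beta$ are orthogonal. From (5), from (6) with Cauchy–Schwarz, and from Lemma 5, respectively,
$$\sum_\beta\mathsf Ea_\beta^2\le1,\qquad\sum_\beta\mathsf Eb_\beta^2\le2B^3/k,\qquad\sum_\beta\mathsf Ep_\beta=O(\eta B).$$
Substituting Lemma 7 into (7) and using Cauchy–Schwarz,
$$\Pi'(\lambda)=O\Big(\frac k{B^2}\Big[A\sqrt{B/\nu}+\eta^{1/4}\sqrt{B^4/k}\Big]\Big)=O\Big(\sqrt k\,\Big[\frac{A\sqrt K}B+\eta^{1/4}\Big]\Big).$$
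Here $A\sqrt K/B\le2\ell^{-3/2}$, and the implied constant does not depend on $\eta$. For small $\eta$ and large $n$, this contradicts Lemma 4. Hence $S>\eta^3kB(\log n)/\ell^5$. □

## 6 Conclusions

For polynomially bounded streams and $\epsilon=n^{-\alpha}$ with fixed $0<\alpha<1/2$, absolute range sums and absolute quantiles take $\epsilon^{-2}\log^{3/2}n$ bits, up to powers of $\log\log n$. They are harder than estimating $F_1$ and easier than drawing $\epsilon^{-2}$ samples. The exact power of $\log\log n$ remains open, as does the complexity for general $\epsilon=n^{-o(1)}$, where our two bounds need not meet. The algorithm's saving is asymptotic, and we have not evaluated it experimentally.
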